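# LEARNING KERNEL COMBINATION UNDER UNKNOWN PAIRWISE NOISE: OPTIMAL RATES ON EVERY CONSTRAINT GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask which sets of noisy pairwise constraints reveal their own noise rates, so that a kernel combination can be learned without any correctly labeled pair. We answer this for every constraint graph and any fixed number of overlapping classes. The minimax error for the false positive rate is of order $(1+I)^{-1/2}$. Here $I$ is the cycle rank plus the smaller of the matching number and the number of items in components of size at least three. The remaining noise parameter is governed by a coloring invariant. Together, the two invariants determine exactly when the weights given by perfect labels can be learned, and when they can be learned at the rate available for known noise.

***Index Terms***— kernel learning, pairwise constraints, unknown label noise, minimax rates

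## 1. INTRODUCTION

A pairwise constraint states whether two items belong to the same class. Yang, Jin and Jain [18] showed that kernel weights learned from $n$ noisy constraints can be brought within $O(n^{-1/2})$ of those learned from perfect ones. Their method must be told how noisy the constraints are, and they obtain this information by correctly labeling a sample of pairs. Their analysis treats the pairs as separate observations. However, the pairs come from a common pool of items and so form a graph. We ask for which graphs the correctly labeled sample is unnecessary.

Earlier work supplies the noise rates, tunes them by cross-validation [7], or identifies them in one of two settings.

(i) The classes are assumed to be nearly separable in some sense, such as irreducibility [14], neighbors sharing a class [20], or, for annotators who confuse classes, sufficiently scattered memberships [12]. These conditions fail when the classes overlap strongly.

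(ii) All pairs in one or many networks are observed, and block model methods apply [2, 4, 5, 9]. Without features, estimation can be impossible in sparse networks [10].

Work on general measurement graphs [1] concerns recovering the classes. The recent minimax theory of [19] assumes a complete graph and known noise.

In this paper, we allow an arbitrary graph and require of the features only that the kernel means of the classes be linearly independent. We construct moment estimators of the noise and prove matching lower bounds, graph by graph. Some consequences are unexpected. Neither a matching nor a star identifies the noise, but their disjoint union gives the full rate $n^{-1/2}$. Comparing all items with a fixed number of reference items works exactly when there are at least as many references as classes.

## 2. A MOMENT APPROACH

This section describes three subgraphs from which the noise can be estimated, and then shows how to find them in an arbitrary graph.

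Let $G$ be a fixed simple graph with $n\ge1$ edges. Its vertices carry i.i.d. pairs $(X_v,Z_v)$, where $Z_v\in[K]$ is the class and $K\ge2$ is known. The true label $Y_{uv}$ is $1$ if $Z_u=Z_v$ and $-1$ otherwise. Given all features and classes, the noisy edge labels $A_{uv}\in\{0,1\}$ are independent, with mean $\alpha$ if $Y_{uv}=1$ and mean $\beta$ otherwise. We observe only the $X_v$ and the $A_{uv}$.

Let $\mathbf k=(k_1,\dots,k_m)^\top$ be positive semi-definite kernels bounded by $R$. Let $\phi$ be the feature map of $\sum_jk_j/(mR)$, so that $\|\phi\|\le1$. Further notation is in Table 1.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $\gamma,\ q$ | $\gamma=\alpha-\beta$ and $q=\beta+\gamma/K$ |
| $\pi_a,\ \eta_a(x)$ | $\Pr(Z=a)$ and $\Pr(Z=a\mid X=x)$ |
| $\mu_a,\ \mu$ | $\mathrm E[\phi(X)1(Z=a)]$ and $\mathrm E[\phi(X)]$ |
| $U$ | the operator on $\mathbb R^K$ with columns $\mu_1,\dots,\mu_K$ |
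| $g_a$ | $\mathrm E[A_{uv}\phi(X_v)\mid Z_u=a]=\beta\mu+\gamma\mu_a$ |
| $r$ | cycle rank: edges minus vertices plus components |
| $\nu$ | size of a maximum matching |
| $N_3$ | number of vertices in components with at least 3 vertices |
| $e(\cdot)$ | number of edges of a graph, or inside a vertex set |

For a known $\sigma>0$, let $\mathcal M(\sigma)$ consist of the models in which both $\gamma$ and the smallest singular value of $U$ are at least $\sigma$. In such a model, $\pi_a\ge\sigma$, and $\|g_a-g_b\|\ge\sigma^2$ for $a\ne b$.

We parametrize the noise by $(\beta,q)$. The two corresponding graph invariants are

$$I=r+\min(\nu,N_3),$$

$$J_B=\min_{H,z}\Big(e(G-H)+\#\{v\notin H:\ v\text{ has two neighbors in }H\text{ of equal color}\}\Big).$$

The minimum is over sets $H$ of at most $B$ vertices and all maps $z:H\to[K-1]$, called colorings. If $G$ has maximum degree $d_{\max}$, then $n-Bd_{\max}\le J_B\le n$. Thus $J_B$ matters only when a few items take part in almost all constraints.

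As in [18], for $\lambda>0$ and $\mathbf b\in\mathbb R^m$ define

$$\mathbf w(\mathbf b)=\arg\max_{\mathbf w\in\mathbb R_+^m}\ \frac12\mathbf w^\top\mathbf b-\frac\lambda2\|\mathbf w\|^2-\frac1n\sum_{uv}\ln\Big(2\cosh\frac{\mathbf w^\top\mathbf k(X_u,X_v)}2\Big).\tag{1}$$

Perfect labels give $\mathbf w^*=\mathbf w(\mathbf a^o)$, where $\mathbf a^o=\frac1n\sum_{uv}Y_{uv}\mathbf k(X_u,X_v)$. By [18, Lemma 1], which is taken from [13],

$$\|\mathbf w(\mathbf b)-\mathbf w^*\|\le\|\mathbf b-\mathbf a^o\|/\lambda.\tag{2}$$

Fix $\delta\in(0,1)$. In this section, $c$ and $C$ denote positive constants depending only on $K,\sigma,\delta$. A quantity is *estimable at level $t$* if some estimator has error at most $C/\sqrt t$ with probability at least $1-\delta$, throughout $\mathcal M(\sigma)$. We may always assume that $t$ exceeds a large constant. Since $\delta$ is arbitrary, we suppress union bounds over a bounded number of events.

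The first estimator inverts a second moment, a device familiar from spectral methods [3].

**Lemma 1.** *The parameter $q$ is estimable at level $\nu$. Both $\alpha$ and $\beta$ are estimable at level $\min(\nu,N_3)$.*

*Proof.* Put $Q=\beta\mathbf 1\mathbf 1^\top+\gamma\mathbf I$ and

$$M=\mathrm E[A_{uv}\,\phi(X_u)\otimes\phi(X_v)]=UQU^*.$$

This operator has rank $K$, and its nonzero eigenvalues are at least $\sigma^3$. Its pseudo-inverse satisfies $U^*M^+U=Q^{-1}$. Since $\mu=U\mathbf 1$ and $g_a$ is column $a$ of $UQ$,

$$\langle\mu,M^+\mu\rangle=1/q,\qquad\langle g_a,M^+g_a\rangle=\alpha\quad\text{for every }a.\tag{3}$$

Averages over a maximum matching give $\widehat\mu$ and $\widehat M$ with mean squared error at most $1/\nu$. Let $\widehat M_K$ be a best rank-$K$ approximation of $\widehat M$. In operator norm, $\|\widehat M_K-M\|\le2\|\widehat M-M\|$, so $\|\widehat M_K^+\|\le2/\sigma^3$ for large $\nu$. Wedin's inequality [17] states that

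$$\|S^+-T^+\|\le2\max(\|S^+\|,\|T^+\|)^2\|S-T\|.$$

Hence $\|\widehat M_K^+-M^+\|\le C/\sqrt\nu$, and (3) gives the claim for $q$.

Next we find at least $N_3/13$ paths $v$–$u$–$v'$ whose ends are all distinct and are never centers. Different paths may share a center. Take a maximal family of $p$ vertex-disjoint three-vertex paths, covering a set $V_0$. The components of $G-V_0$ have at most two vertices. Therefore at least $(N_3-3p)/2$ vertices outside $V_0$ have a neighbor in $V_0$. Assign each to one such neighbor, and pair up those assigned to the same one. At most $3p$ remain unpaired, so this gives at least $(N_3-9p)/4$ paths. The larger of the two families has the required size.

Let $\widehat\alpha$ be the average over this family of

$$A_{uv}A_{uv'}\langle\phi(X_v),\widehat M_K^+\phi(X_{v'})\rangle.$$

Replacing $\widehat M_K^+$ by $M^+$ changes the average by at most $C/\sqrt\nu$. After this replacement, and given the classes of the centers, the terms are independent and bounded. By (3) they have mean $\alpha$. Finally, $\beta=(Kq-\alpha)/(K-1)$. ∎

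The second estimator uses a few items that have many common neighbors. Its equal-class case resembles the two-test design of Hui and Walter [8].

**Lemma 2.** *Let $F$ be a graph on at most $B$ vertices of $G$, such that vertices adjacent in $F$ have at least $t$ common neighbors in $G$. With constants also depending on $B$:*

*(a) if $F$ has an edge, then $\beta$ is estimable at level $t$;*

*(b) if $F$ has no proper $(K-1)$-coloring, then $q$ is estimable at level $t$.*

*Proof.* Delete the isolated vertices of $F$ and condition on the classes of the others. For an edge $uw$ of $F$, averages over common neighbors $v$ outside $F$ estimate all the expectations below within $C/\sqrt t$. In particular they estimate each $g_{Z_u}$. Distinct $g_a$ are at least $\sigma^2$ apart, so we learn which vertices of $F$ share a class.

Suppose that some edge has $Z_u=Z_w=a$. Both $p=\alpha$ and $p=\beta$ satisfy $p^2=(\alpha+\beta)p-\alpha\beta$. Therefore

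$$\mathrm E[A_{uv}A_{wv}\phi(X_v)]=(\alpha+\beta)g_a-\alpha\beta\mu.$$

The operator with columns $g_a,\mu$ has smallest singular value at least $c$. Least squares thus estimates $\alpha+\beta$ and $\alpha\beta$ at level $t$. Since $\alpha-\beta\ge\sigma$, this gives $\alpha$, $\beta$ and $q$.

Otherwise the classes color $F$ properly. For an edge with classes $a\ne b$,

$$\mathrm E[(A_{uv}-x)(A_{wv}-x)]=(x-\beta)\big(x-\beta-\gamma(\pi_a+\pi_b)\big).$$

The roots are at least $2\sigma^2$ apart, so the smaller root of the empirical quadratic estimates $\beta$ at level $t$. Under the hypothesis of (b), all $K$ classes occur in $F$. Choosing one vertex from each class, we use

$$\sum_a\mathrm E[A_{uv}\mid Z_u=a]=\sum_a(\beta+\gamma\pi_a)=Kq.\qquad∎$$

The hardest graphs have many more edges than a maximum matching. There, ordinary subgraph averages can fluctuate too much, because each random item enters many terms. We use moments whose means vanish whatever the latent classes of the high-degree vertices are, in the spirit of functional differencing [6]. We arrange for them to vanish to second order.

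Let $\epsilon>0$ be a sufficiently small constant depending on $K,\sigma,\delta$. A *hub system* is a bipartite subgraph without isolated vertices, with sides called *hubs* and *spokes*, whose degrees satisfy

$$d_u\ge1/\epsilon\quad\text{and}\quad d_v\le256\,d_u\qquad\text{for each hub }u\text{ and adjacent spoke }v.\tag{4}$$

In the next lemma, degrees and neighbors refer to the hub system.

**Lemma 3.** *Suppose that $G$ contains a hub system with $\ell$ edges.*

*(a) If every hub has degree at most $\epsilon\ell$, then $q$ is estimable at level $\ell$.*

*(b) If every spoke has degree at least 2, and any two hubs have at most $\epsilon\ell$ common neighbors, then $\beta$ is estimable at level $\ell$.*

*Proof.* **Step 1: a random pattern.** Put $j=K$ in (a) and $j=2$ in (b). We draw a *base* of edges $u_1v_1,\dots,u_jv_j$ with distinct hubs $u_i$, in one of two ways.

- *Shared base.* Among spokes of degree at least $j$, choose $v$ with probability proportional to $d_v$. Set all $v_i=v$, and choose $j$ distinct neighbors of $v$ uniformly. We use this in (b), and in (a) when spokes of degree at least $K$ carry at least half of the edges.
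- *Disjoint base.* In the remaining case of (a), choose $K$ independent uniform edges among those whose spoke has degree less than $K$. Condition on their being vertex-disjoint. This event has probability at least $1/2$ for small $\epsilon$.

For each pair $i<l$, choose two further neighbors $x^1,x^2$ of $u_i$ and two further neighbors $y^1,y^2$ of $u_l$. We call these *probes*. They are drawn one at a time, uniformly among the neighbors not yet used. At most $2K^2$ spokes are used, so at least half of each neighborhood is always available. The base and the probes form the *pattern*. Define

$$\Delta^s_{il}=A_{u_ix^s}\phi(X_{x^s})-A_{u_ly^s}\phi(X_{y^s}),\qquad W=\prod_{i<l}\langle\Delta^1_{il},\Delta^2_{il}\rangle,$$

$$T=\frac1K\sum_iA_{u_iv_i}-q\ \ \text{in (a)},\qquad T=(A_{u_1v}-\beta)(A_{u_2v}-\beta)\ \ \text{in (b)}.$$

We write $\operatorname{av}$ for the average over the random pattern with the data held fixed.

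**Step 2: overlaps are rare.** Two patterns *overlap* if they share an edge, two spokes, or one spoke of degree less than $K$. We claim that a random pattern overlaps any fixed one with probability at most $C/\ell$.

Drop all distinctness and degree restrictions from the sampling. The true law has density at most $C_K$ with respect to this unrestricted law, where $C_K$ depends only on $K$. Under the unrestricted law each edge of the pattern is uniform, so a given spoke position equals $x$ with probability $d_x/\ell$. This handles shared edges and shared spokes of degree less than $K$. The latter include all spokes of a disjoint base.

Now fix two spokes $x,y$. Given the rest of the pattern, a probe equals $y$ with probability at most $256/d_y$, by (4). By symmetry, two given probes equal $(x,y)$ with probability at most

$$\frac{256}{\ell}\min\Big(\frac{d_x}{d_y},\frac{d_y}{d_x}\Big)\le\frac{256}\ell.$$

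The shared spoke and a given probe equal $(x,y)$ with probability at most $(d_x/\ell)\max_{u\sim x}d_u^{-1}\le256/\ell$. A union bound proves the claim.

**Step 3: the moment is degenerate.** Let $\mathcal F$ be generated by the classes of the hubs. Given $\mathcal F$, different spokes, together with the labels on their edges, are independent. We claim that for any fixed pattern and any spoke $x$ with $d_x\ge K$,

$$\mathrm E[TW\mid\mathcal F]=\mathrm E[TW\mid\mathcal F,X_x,Z_x]=0.\tag{5}$$

Suppose first that $Z_{u_i}=Z_{u_l}$ for some $i<l$. At least one of $\Delta^1_{il},\Delta^2_{il}$ does not involve $x$. It has conditional mean zero and is conditionally independent of the other factors. Since $TW$ is linear in it, (5) follows.

Otherwise the hubs of the base have distinct classes, and we call the base *rainbow*. The variables $T$ and $W$ use different spokes, so it suffices to examine $T$.

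- For a shared base in (a), exactly one hub has the class of $v$. Hence $T$ has mean zero even given $(X_v,Z_v)$.
- In (b), at least one hub has a class different from that of $v$, and the same conclusion holds.
- For a disjoint base, $x$ is not a base spoke, and $T$ has conditional mean $\frac1K\sum_a(\beta+\gamma\pi_a)-q=0$.

This proves (5).

Two patterns that do not overlap share no edge and at most one spoke, whose degree is at least $K$. Their values of $TW$ are independent given $\mathcal F$ and the feature and class of that spoke. By (5), their product has mean zero. Since $TW$ is bounded, Step 2 gives

$$\mathrm E\big[(\operatorname{av}TW)^2\big]\le C/\ell.\tag{6}$$

**Step 4: many bases are rainbow.** Let $\Psi$ be the probability that the base is rainbow, viewed as a function of the hub classes. Let $p_u$ be the probability that the base contains $u$, so that $\sum_up_u=j$. Changing $Z_u$ changes $\Psi$ by at most $p_u$.

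In (a), we have $\mathrm E\Psi\ge\sigma^K$ and $p_u\le KC_K\epsilon$. The Efron–Stein inequality gives $\operatorname{Var}\Psi\le\sum_up_u^2\le K^2C_K\epsilon$.

In (b), call $u$ heavy if $p_u>\sqrt{8\epsilon}$. There are at most $1/(4\epsilon)$ pairs of heavy hubs. A given pair of hubs is chosen with probability $\sum_v2/(\ell(d_v-1))\le2\epsilon$, where the sum is over its common neighbors. So with probability at least $1/2$ the base contains a hub that is not heavy. Given the heavy classes, $\Psi$ therefore has mean at least $\sigma/2$ and variance at most $2\sqrt{8\epsilon}$.

In both cases, for small enough $\epsilon$, Chebyshev's inequality gives $\Psi\ge c$ with probability at least $1-\delta/2$.

**Step 5: the estimators.** Put $h_0=\operatorname{av}W$ and, in (b), $h_1=\operatorname{av}[W(A_{u_1v}+A_{u_2v}-2\beta)]$. We have

$$\mathrm E[W\mid\mathcal F]=\prod_{i<l}\|g_{Z_{u_i}}-g_{Z_{u_l}}\|^2,\qquad\mathrm E[A_{uv}-\beta\mid\mathcal F]=\gamma\pi_{Z_u}\ge\sigma^2.$$

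Thus $h_0$ and $h_1$ have conditional means at least $c\Psi$. By (4), $d_v^2\le256\sum_{u\sim v}d_u\le256\ell$ for every spoke. Two random patterns therefore share a spoke with probability at most $C/\sqrt\ell$, so the conditional variances are at most $C/\sqrt\ell$. Together with (6), this shows that for large $\ell$, with probability at least $1-\delta$,

$$h_0,h_1\in[c,C],\qquad|\operatorname{av}TW|\le C/\sqrt\ell.$$

In (a), take $\widehat q=\operatorname{av}[W\sum_iA_{u_iv_i}]/(Kh_0)$. Its error is $(\operatorname{av}TW)/h_0$.

In (b), let $\widehat\beta$ be the smaller root of $f(x)=\operatorname{av}[W(A_{u_1v}-x)(A_{u_2v}-x)]$. We have

$$f(\beta+y)=\operatorname{av}TW-h_1y+h_0y^2.$$

For large $\ell$ the roots are real, and $|\widehat\beta-\beta|\le2|\operatorname{av}TW|/h_1$. ∎

Hub systems exist whenever large matchings do not. Put $\epsilon_0=\epsilon/2^{16}$.

**Lemma 4.** *A graph with $n'\ge1$ edges and matching number at most $\epsilon_0n'$ contains a hub system with at least $n'/64$ edges. If the graph has minimum degree at least 2, the system can be chosen with all spoke degrees at least 2.*

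*Proof.* Let $d'$ denote the degrees in this graph. It has a vertex cover of size at most $2\epsilon_0n'$. Orient each edge toward an endpoint of larger degree, breaking ties arbitrarily. Set

$$\Phi=\sum_v(\operatorname{outdeg}(v)-i)_+,$$

with $i=0$ for the first claim and $i=1$ for the second. For $i=0$, we have $\Phi=n'$. For $i=1$, at most $n'/2$ vertices lie outside the cover, so $\Phi\ge n'/2-2\epsilon_0n'\ge n'/4$.

Declare each vertex a hub or a spoke by a fair coin, and keep only the edges directed from a spoke to a hub. For $d\ge1$,

$$\mathrm E(\operatorname{Bin}(d,\tfrac12)-1)_+=d/2-1+2^{-d}\ge(d-1)/4.$$

So in either case some outcome has $\Phi\ge n'/32$.

Deleting an edge lowers $\Phi$ by at most one. First delete the edges whose hub has $d'<256/\epsilon$. Both ends of such an edge have $d'<256/\epsilon$, and one end is in the cover. At most $n'/128$ edges are therefore lost.

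Then repeatedly delete any hub $u$ whose current degree is below $d'_u/256$. This loses at most $2n'/256$ edges in total. If $i=1$, also delete spokes of current degree one during this process, which does not change $\Phi$.

After removing isolated vertices, at least $\Phi\ge n'/64$ edges remain. Every remaining edge has $256\,d_u\ge d'_u\ge\max(d_v,256/\epsilon)$, which is (4). ∎

Given $\widehat\beta$ and $\widehat q$, we apply the standard noise correction [11]:

$$\widehat\gamma=\max\big(\sigma,K(\widehat q-\widehat\beta)\big),\qquad\widehat{\mathbf b}=\frac1n\sum_{uv}\Big(\frac{2(A_{uv}-\widehat\beta)}{\widehat\gamma}-1\Big)\mathbf k(X_u,X_v).$$

We then solve the convex program (1) to obtain $\widehat{\mathbf w}=\mathbf w(\widehat{\mathbf b})$.

**Theorem 5.** *For all $K,\sigma,\delta$ there are constants $B,C$ with the following property. On every graph $G$ there are estimators such that, for every model in $\mathcal M(\sigma)$, with probability at least $1-\delta$,*

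$$|\widehat\beta-\beta|\le\frac C{\sqrt{1+I}},\qquad|\widehat q-q|\le\frac C{\sqrt{1+J_B}},\qquad\|\widehat{\mathbf w}-\mathbf w^*\|\le\frac{CR}\lambda\sqrt{\frac m{1+\min(I,J_B)}}.$$

*Proof.* **The parameter $\beta$.** If $\min(\nu,N_3)\ge\epsilon_0r$, use Lemma 1. Otherwise $I\le2r$. Repeatedly delete vertices of degree at most one. The remaining graph has $n'\ge r$ edges, minimum degree at least 2, and matching number at most $\min(\nu,N_3)<\epsilon_0n'$. Lemma 4 gives a hub system with $\ell\ge r/64$ edges and spoke degrees at least 2. If two hubs have more than $\epsilon\ell$ common neighbors, use Lemma 2(a) with $F$ a single edge. If not, use Lemma 3(b).

**The parameter $q$.** Put $B=\lceil256/\epsilon\rceil$, $t=J_B$ and $D=\lceil\epsilon t/256\rceil$. Let $H$ be the set of vertices of degree at least $D$.

Suppose that $|H|\le B$ and $e(G-H)<t/2$. By the definition of $J_B$, every $(K-1)$-coloring of $H$ has two vertices of equal color with at least $t/B^2$ common neighbors. Lemma 2(b) then applies to the graph of all pairs in $H$ with this many common neighbors.

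In all other cases there is a subgraph with $n'\ge t/2$ edges and maximum degree at most $D+B$. If $|H|\le B$, take $G-H$. If $|H|>B$, take $D$ edges at each of $B$ vertices of $H$. For large $t$, we have $D+B\le\epsilon t/128\le\epsilon n'/64$. If the subgraph has a matching larger than $\epsilon_0n'$, use Lemma 1. If not, use Lemma 4 followed by Lemma 3(a).

**The weights.** Replacing $(\widehat\beta,\widehat\gamma)$ by $(\beta,\gamma)$ changes $\widehat{\mathbf b}$ by at most $CR\sqrt m\,(|\widehat\beta-\beta|+|\widehat q-q|)$. Given all features and classes, the result is an average of $n$ independent terms. It has mean $\mathbf a^o$ and mean squared error at most $R^2m/(\sigma^2n)$. Now use $J_B\le n$ and (2). ∎

Theorem 5 recovers the $n^{-1/2}$ guarantee of [18] without knowledge of the noise whenever both invariants are proportional to $n$. The estimators use the features only through kernel values.

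## 3. LOWER BOUNDS

We now show that both invariants are necessary, using the two-point method [16]. For the noise parameters, the bounds hold near every model with overlapping classes.

Call a model $P\in\mathcal M(\sigma)$ *regular* if the two inequalities defining $\mathcal M(\sigma)$ are strict, $0<\beta<\alpha<1$, and $\mathrm E[1/\eta_a(X)]<\infty$ for every $a$. The last condition holds, for example, for Gaussian classes with a common covariance. In this section, constants may depend on $P$ and $B$, but never on $G$.

For small $\zeta>0$, put $\tau=1-\zeta$. Define $P'$ by keeping the law of $X$, setting $\gamma'=\gamma/\tau$, and making one of three choices:

- (i) $q'=q$ and $\eta'_a=\frac1K+\sqrt\tau\,(\eta_a-\frac1K)$;
- (ii) $q'=q$ and $\eta'_a=\frac1K+\tau(\eta_a-\frac1K)$;
- (iii) $\beta'=\beta$ and $\eta'_a=\tau\eta_a$ for $a<K$, with the remaining mass given to class $K$.

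Each of $\alpha,\beta,\eta_a,U$ moves by $O(\zeta)$, so $P'\in\mathcal M(\sigma)$.

When $t=I$, we use (i) if $N_3\le\nu$ and (ii) otherwise, and we let $\mathcal E$ be the sure event. When $t=J_B$, we use (iii). In that case we take $(H,z)$ attaining $J_B$ and let $\mathcal E=\{Z_u=z(u)\text{ for all }u\in H\}$. This event has probability at least $\sigma^B$ under both models.

**Lemma 6.** *Let $\zeta=c/\sqrt{1+t}$ with $c$ small enough. There is a vertex set $S$ with $|S|+e(S)\le C(1+t)$ such that, given $\mathcal E$, the joint laws of the observations and $(Z_v)_{v\in S}$ under $P$ and $P'$ are within $0.1$ in total variation.*

*Proof.* Let $O$ consist of the features, classes and edge labels inside $S$. We choose $S$ so that, given $O$, the remaining observations have the same law under both models. Note that in any subgraph of $G$, the number of edges exceeds the number of vertices by at most $r$.

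In (i), let $S$ be the union of the components with at least three vertices. Then $|S|+e(S)\le2N_3+r$. Every remaining edge is isolated, and

$$\mathrm E[A_{uv}\mid X_u,X_v]=q+\gamma\sum_a\big(\eta_a(X_u)-\tfrac1K\big)\big(\eta_a(X_v)-\tfrac1K\big)$$

is the same under both models.

In (ii), take a vertex cover of size $2\nu$, and form $S$ by adding the $s$ other vertices of degree at least two. These vertices send at least $2s$ edges to the cover, so $s\le2\nu+r$. Hence $|S|+e(S)\le8\nu+3r$. A vertex $v\notin S$ has at most one neighbor $u$, which lies in $S$, and

$$\mathrm E[A_{uv}\mid Z_u=a,X_v]=q+\gamma\big(\eta_a(X_v)-\tfrac1K\big)$$

is the same under both models.

In (iii), let $S$ consist of $H$, the endpoints of the edges of $G-H$, and the vertices with two neighbors in $H$ of equal color. Then $|S|\le B+2t$ and $e(S)\le B^2+2Bt+t$. On $\mathcal E$, the neighbors of a vertex $v\notin S$ lie in $H$ and have distinct classes smaller than $K$. For a nonempty set $L$ of these neighbors,

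$$\mathrm E\Big[\prod_{u\in L}(A_{uv}-\beta)\Bigm|O,X_v\Big]=\begin{cases}\gamma\,\eta_{z(u)}(X_v),&L=\{u\},\\0,&|L|\ge2.\end{cases}$$

These moments are the same under both models, and they determine the law of the binary labels at $v$. The law of $X_u$ given $Z_u=z(u)$ is also unchanged for $u\in H$.

It follows that only $O$ contributes to $\mathrm{KL}(P'\|P)$. Bounding KL divergence by $\chi^2$ divergence, each vertex contributes at most $\zeta^2\sum_a\mathrm E[1/\eta_a(X)]$, and each edge at most $C\zeta^2$. The total is at most $C\zeta^2(1+t)$. Pinsker's inequality finishes the proof. ∎

**Theorem 7.** *Let $P$ be regular and fix $B$. There is $c>0$ such that, on every graph and for every estimator, each of the following holds under $P$ or under the corresponding $P'$:*

$$\Pr\Big(|\widehat\beta-\beta|\ge\frac c{\sqrt{1+I}}\Big)\ge0.45,\qquad\Pr\Big(|\widehat q-q|\ge\frac c{\sqrt{1+J_B}}\Big)\ge0.45\,\sigma^B.$$

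*Both bounds also hold for estimators of $\alpha$.*

*Proof.* Choices (i) and (ii) move $\beta$ and $\alpha$ by at least $\sigma\zeta/K$. Choice (iii) moves $q$ and $\alpha$ by at least the same amount. Test $P$ against $P'$ by selecting the parameter value nearer to the estimate. By Lemma 6, the two error probabilities given $\mathcal E$ sum to at least $0.9$. ∎

A learner might try to find the weights without estimating the noise. The next result shows that this does not help.

**Theorem 8.** *Let $\sigma\le1/(2K)$ and fix $B$. Take the single kernel $k(x,x')=1(x=x')$ on $[K]$, and put $t=\min(I,J_B)$. There are $c,C>0$ such that, on every graph with $n\ge C(1+t)$, every estimator satisfies*

$$\Pr\Big(|\widehat w-w^*|\ge\frac c{(1+\lambda)\sqrt{1+t}}\Big)\ge0.4\,\sigma^B$$

*under some model in $\mathcal M(\sigma)$. If $t=I$, the factor $\sigma^B$ can be omitted.*

*Proof.* Let $X$ be uniform, $\alpha=0.8$ and $\beta=0.2$. Let $\eta_a(a)=0.99$, and let $\eta_a(x)=0.01/(K-1)$ for $x\ne a$. The smallest singular value of $U$ is at least $0.98/K$, so this model $P$ is regular. Take $P',S,O,\zeta$ from Lemma 6, with $\zeta\le0.1$, and condition on $\mathcal E$ throughout.

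Call an edge *outer* if it is not inside $S$. For large $C$, we have $e(S)\le n/(20K)$. Under $P$, each outer edge satisfies

$$\mathrm E[Y_{uv}k(X_u,X_v)\mid O]=(2p_{uv}-1)/K.$$

In (i), $p_{uv}=\sum_a\eta_a(1)^2$. In (ii) and (iii), $p_{uv}=\eta_{Z_u}(X_u)$, where $u$ is the endpoint in $S$. Let $\bar p$ be the average of $p_{uv}$ over outer edges, and define $\bar p'$ in the same way from $\eta'$. Since $\mathrm E\bar p\ge0.98$, Markov's inequality shows that $\mathcal G=\{\bar p\ge3/4\}$ has $P$-probability at least $0.92$.

In (i) and (ii), $\bar p'=\frac1K+\tau(\bar p-\frac1K)$. In (iii), $\bar p'=\tau\bar p$. Let $\theta$ and $\theta'$ be the conditional means of $a^o$ given $O$ under $P$ and $P'$. On $\mathcal G$, these formulas give

$$\theta-\theta'\ge\frac\zeta{4K},\qquad\theta'\ge\frac1{8K}.$$

Given $O$, the outer edges form independent blocks of at most $K$ edges. So $a^o$ has conditional variance at most $K/n$. For large $C$, under either model, it lies within $\zeta/(16K)$ of its conditional mean with probability at least $0.99$. On $\mathcal G$, this also implies $a^o>0$.

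When $a^o>0$, the optimality condition for (1) reads $a^o=\psi(w^*)$, where

$$\psi(w)=2\lambda w+\frac{\#\{uv:X_u=X_v\}}n\tanh\frac w2.$$

The function $\psi$ is observable and $(2\lambda+\frac12)$-Lipschitz.

Consider the test that selects whichever of $\theta,\theta'$ is nearer to $\psi(\widehat w)$. By Lemma 6, its two probabilities of erring on $\mathcal G$ sum to at least $0.92-0.1$. Outside an event of probability $0.01$ under each model, such an error forces $|\psi(\widehat w)-\psi(w^*)|\ge\zeta/(16K)$. Under one of the two models this therefore has probability at least $0.4$. Multiplying by the probability of $\mathcal E$ completes the proof. ∎

**Corollary 9.** *Fix $K$, $\lambda$ and $\sigma\le1/(2K)$, and consider a sequence of graphs with $n\to\infty$. Require guarantees that hold for every fixed family of bounded kernels, uniformly over $\mathcal M(\sigma)$.*

*(a) The weights can be learned consistently if and only if $\min(I,J_B)\to\infty$ for every fixed $B$.*

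*(b) Error $O(n^{-1/2})$ is attainable at every fixed confidence if and only if $\liminf\min(I,J_B)/n>0$ for every fixed $B$.*

*Proof.* Sufficiency follows from Theorem 5, where in (a) we let $\delta\to0$ slowly. If a condition fails for some $B$, apply Theorem 8 along a subsequence on which $\min(I,J_B)$ is bounded, for (a), or is $o(n)$, for (b). ∎

## 4. EXAMPLES

Table 2 evaluates the invariants for several ways of collecting constraints. In the reference design, every other item is compared with the same $j$ reference items, where $j$ is fixed and the classes of the references are unknown.

**Table 2.** Orders of magnitude as $n\to\infty$, for fixed $B\ge K$.

| Constraint graph | $I$ | $J_B$ | Error in the weights |
|---|---|---|---|
| Matching | $0$ | $n$ | not consistent |
| Star | $1$ | $0$ | not consistent |
| Star and disjoint matching, $n/2$ edges each | $n$ | $n$ | $O(n^{-1/2})$ |
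| $s$ equal disjoint stars, $1\ll s\ll n$ | $s$ | $n$ | $\Theta(s^{-1/2})$ |
| Reference design, $2\le j<K$ | $n$ | $0$ | not consistent |
| Reference design, $j\ge K$ | $n$ | $n$ | $O(n^{-1/2})$ |
| Minimum degree $\ge2$, maximum degree $o(n)$ | $n$ | $n$ | $O(n^{-1/2})$ |

The third row has a simple explanation. A matching cannot detect perturbation (i), and a star cannot detect perturbation (ii). The two perturbations rescale $\eta$ differently, so their union detects both.

In the reference design with $j\ge K$, either $H$ omits a reference or two references receive the same color. Hence $J_B\ge n/j-B$.

For the last row, the count in case (ii) of Lemma 6 shows that there are at most $4\nu+r$ vertices, so $n\le4I$. This row covers both a single cycle and the complete graph. No expansion or signal-to-noise threshold is needed.

Some assumption on the features is unavoidable. If the classes are equally likely and independent of the features, the labels on any forest are i.i.d. with mean $q$, and they do not identify $\beta$.

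## 5. CONCLUSIONS

We have determined when a set of noisy pairwise constraints makes correctly labeled pairs unnecessary for learning a kernel combination. The answer depends on two invariants of the constraint graph, one for each noise parameter. As a design rule, it suffices to use every item at least twice and to let each item appear in only a vanishing fraction of the constraints.

Our rates are sharp in their dependence on the graph. For $J_B$, the value of $B$ depends on the confidence level, and this dependence differs between the upper and lower bounds. We have not optimized it or the other constants. We have also assumed that the pairs are chosen independently of the items. Extending the results to graphs that depend on the classes, such as the citation graphs in the experiments of [18], remains open.
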